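\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\halmos}{\hfill$\Box$\medskip}

\begin{document}

\title{Polynomial rates for the tail index when the Mellin transform has a power-logarithmic singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the tail index $\alpha$ from the sample means of $x^z\ln^u x$, without choosing a threshold. We assume that near $\alpha$ the Mellin transform is a finite sum of products of real powers and logarithms of $\alpha-z$, with meromorphic coefficients. This holds under second order regular variation with a negative parameter. It also holds for many tails with logarithmic factors, where the Hill estimator has a logarithmic rate, and for log-periodic tails, where it is inconsistent. For independent or exponentially mixing data, one estimator converges at a polynomial rate for every such distribution. If the sum has $m$ terms, suitably counted, with coefficients meromorphic in a symmetric domain $D$ containing $\alpha$ and the half-plane of convergence, we find the best exponent. It is one half of a harmonic measure on an $m$-sheeted cover of $D$. The estimator attains every smaller exponent without knowing $D$, $m$ or the powers, and no estimator attains a larger one on the class. With no restriction on the singularity no rate is possible, even if $\alpha$ is the only singular point in the plane. The upper bounds hold for each fixed distribution, not uniformly.
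\end{abstract}

\section{Introduction and formulation of results}

Since the paper of Hill \cite{Hill}, most estimators of the tail index have been computed from the $k$ largest of the order statistics $X_{1,n}\le\dots\le X_{n,n}$. The distribution function $F$ is assumed to satisfy
\begin{equation}\label{rv}
\bar F(x):=1-F(x)=x^{-\alpha}L(x),
\end{equation}
with $L$ slowly varying. The accuracy is governed by the second order regular variation (SORV) condition and its parameter $\rho\le0$, see \cite{HF}. For $\rho<0$ the best choice of $k$ gives the error $n^{\rho/(1-2\rho)+o(1)}$. This exponent is optimal in the sense of \cite{HW} and can be attained adaptively \cite{CK,BT,LST}. Reduced-bias estimators improve it under a third order condition, again with $\rho<0$, see \cite{CGP,HCG}.

Two common situations are left out. If $L$ behaves like a power of $\ln x$, then typically $\rho=0$, and the bias of the Hill estimator is at least of order $1/\ln n$ for every $k$. Over the large classes considered by Drees \cite{Drees} such slow rates cannot be avoided. If $L$ is replaced by a periodic function of $\ln x$, the Hill estimator is inconsistent. For that model there are special estimators \cite{CD}, and there is the whole-sample estimator of \cite{MS}, whose rate is logarithmic.

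Paulauskas and Vai\v ciulis \cite{PV} introduced the functions $g_{r,u}(x)=x^r\ln^ux$ and the statistics
$$G_n(k,r,u)=\frac1k\sum_{i=0}^{k-1}g_{r,u}\Big(\frac{X_{n-i,n}}{X_{n-k,n}}\Big).$$
They used $u=0,1$ to improve the constant in the asymptotic mean square error, and left open which combinations of these statistics should be used. We show that the same functions can change the order of the error, and we determine by how much.

The starting point is that $G_n(k,r,u)$ is the $u$-th derivative of $G_n(k,r,0)$ in $r$. The reciprocals $a$ of the generalized Hill and generalized moment ratio estimators of \cite{PV} solve, respectively,
$$(r-a)G_n(k,r,0)+a=0,\qquad (r-a)\,r\,G_n(k,r,1)+aG_n(k,r,0)-a=0.$$
These are linear differential equations for the Mellin transform of the Pareto law, imposed at one point $r$. Their leading coefficients vanish at the tail index. We keep only this last property and let the data choose the equation.

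Replacing $X$ by $\max(X,1)$, we assume throughout that $X\ge1$. We do not assume (\ref{rv}). We put
$$\alpha=\sup\{r:\E X^r<\infty\},\qquad \phi(z)=\E X^z,\qquad \Pi_c=\{z\in\C:\re z<c\},$$
and suppose $0<\alpha<\infty$. Under (\ref{rv}) this is the usual tail index. The Mellin transform $\phi$ is holomorphic in $\Pi_\alpha$, and its derivatives are estimated by
$$M_n(z,u)=\frac1n\sum_{i=1}^n g_{z,u}(X_i),\qquad u=0,1,\dots$$
It is convenient to write $M_n(z,-1)=\phi^{(-1)}(z)=1$.

Our assumption on $F$ is a representation
\begin{equation}\label{pl}
\phi(z)=\sum_{j=1}^{J}\sum_{k=0}^{m_j-1}h_{jk}(z)\,(\alpha-z)^{-\beta_j}\ln^k(\alpha-z),\qquad m_1+\dots+m_J=m.
\end{equation}
Here $m_j\ge1$, the $\beta_j$ are real, $\beta_1$ is an integer, and the branches are principal. Some of the $h_{jk}$ may vanish. We say that $\phi$ has a \emph{power-logarithmic singularity} if the $h_{jk}$ are meromorphic in a disc centred at $\alpha$ and (\ref{pl}) holds in the left half of this disc. Thus $m=1$ means a pole, and $m=2$ allows one fractional power or one logarithm.

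Let $D$ be a domain (a connected open set) symmetric about the real axis. We write $F\in\mathcal F_m(D)$ if $D\supset\Pi_\alpha\cup\{\alpha\}$, the $h_{jk}$ are meromorphic in $D$, and (\ref{pl}) holds in $\Pi_\alpha$. No bounds on the $h_{jk}$ are imposed.

We now define the estimator. All rectangles are closed and non-degenerate, with sides parallel to the axes. A \emph{frame} consists of
\begin{itemize}
\item a domain $V$ which is the interior of a finite union of rectangles with rational vertices;
\item a rectangle $E$ with rational vertices and an interval $I=[a_-,a_+]\subset(0,\infty)$ with rational ends, such that $V$ contains the convex hull of $E\cup I$;
\item integers $d\ge0$, $q\ge1$, $M\ge1$ and a rational $\theta\in(0,1/2)$ with $E\subset\Pi_{(1-\theta)a_-}$.
\end{itemize}
An \emph{equation of the frame with root} $a\in I$ is a collection of functions $Q_{-1},\dots,Q_{d-1}$ and $Q_d=(z-a)^qQ$. Here $Q_{-1},\dots,Q_{d-1},Q$ are holomorphic and bounded by $M$ in $V$, and $\re Q\ge1$ on $I$. Let $\mathcal A_n$ be the set of roots of those equations which satisfy
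\begin{equation}\label{fit}
\Big|\sum_{u=-1}^{d}Q_u(z)M_n(z,u)\Big|\le n^{-\theta},\qquad z\in E.
\end{equation}
For fixed $a$ this is a convex feasibility problem. By Montel's theorem $\mathcal A_n$ is compact and has a closed graph as a function of the sample, so its minimum and maximum are measurable.

Enumerate the frames once and for all. Put $\tilde\alpha_n=\ln n/\ln X_{n,n}$ and $\mathcal J_0=[0,\infty)$. For $j=1,\dots,n$ take the $j$-th frame and set
$$\mathcal J_j=\mathcal J_{j-1}\cap[\min\mathcal A_n,\max\mathcal A_n],$$
provided that $\tilde\alpha_n\in I$, $\mathcal A_n\neq\emptyset$ and the intersection is not empty. Otherwise set $\mathcal J_j=\mathcal J_{j-1}$. The estimator is
$$\hat\alpha_n=\min\mathcal J_n.$$

\begin{theorem}\label{thm1}
Let $X_1,X_2,\dots$ have distribution function $F$ and be i.i.d., or strictly stationary with exponentially decreasing strong mixing coefficients. If $\phi$ has a power-logarithmic singularity, then there is $\kappa=\kappa(F)>0$ such that
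\begin{equation}\label{rate}
\hat\alpha_n-\alpha=O_P(n^{-\kappa}).
\end{equation}
\end{theorem}

To describe the best exponent, start a planar Brownian motion $\zeta$ at $0$. Let $\omega_m(D,\alpha)$ be the probability that it enters
$$\{\zeta:\ |\arg\zeta|<\pi/(2m),\ \re\zeta^m>\alpha/2\}$$
before $\alpha-\zeta^m$ leaves $D$. In particular, $\omega_1(D,\alpha)$ is the probability that a Brownian motion started at $\alpha$ reaches the line $\re z=\alpha/2$ before leaving $D$.

\begin{theorem}\label{thm2}
Let the observations be as in Theorem \ref{thm1} and let $F\in\mathcal F_m(D)$. Then (\ref{rate}) holds for every $\kappa<\omega_m(D,\alpha)/2$.
\end{theorem}

\begin{theorem}\label{thm3}
Let $D$ be a symmetric domain containing $\Pi_{\alpha_0}\cup\{\alpha_0\}$. Let $m\ge1$, $0<\eta<\alpha_0$ and $\kappa>\omega_m(D,\alpha_0)/2$. For every sequence of estimators $\alpha_n^*$ there is $F\in\mathcal F_m(D)$ with $\alpha\in(\alpha_0-\eta,\alpha_0)$ such that, for i.i.d. observations, $n^\kappa(\alpha_n^*-\alpha)$ is not bounded in probability. Moreover, for any given $1=\beta_1>\dots>\beta_m>0$ one can take $F$ with $\phi=\sum_{j\le m} h_j(z)(\alpha-z)^{-\beta_j}$.
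\end{theorem}

The function $\omega_m(D,\cdot)$ is left-continuous (Lemma \ref{cont}). Hence Theorems \ref{thm2} and \ref{thm3} determine the best exponent for every $D$ and $m$, and one estimator attains all these exponents up to an arbitrarily small loss. The exponent does not involve the $\beta_j$. For instance, $h_1+h_2(\alpha-z)^{-\beta}$ with irrational $\beta$ has infinitely many branches, but the rate is given by a surface with two sheets.

The last result shows that analytic continuation alone gives no rate.

\begin{theorem}\label{thm4}
Let $0<\delta_n\to0$. For every sequence of estimators $\alpha_n^*$ there is $F$ such that $\phi$ extends holomorphically to $\C\setminus\{\alpha\}$ and, for i.i.d. observations, $(\alpha_n^*-\alpha)/\delta_n$ is not bounded in probability.
\end{theorem}

Several ideas come from elsewhere. Locating a singularity by a fitted differential equation is the method of differential approximants \cite{GJ,HB}, used in statistical physics for series with exactly known coefficients. That a pole of a Laplace transform fixes the decay rate of the tail is shown in \cite{Nak}. For single-valued functions, harmonic measure is the classical exponent of stability of analytic continuation, see \cite{Tref}, and related complex-analytic bounds give statistical rates in \cite{PSW}. Surfaces with $m$ sheets are familiar from Hermite--Pad\'e approximation \cite{Nut}, and our passage to limits of $N^{-1}\ln|f|$ follows \cite{ES}. The intersection of intervals is in the spirit of \cite{Lep}, and the elimination of countably many closed hypotheses in that of \cite{DP}. As far as we know, the four theorems are new. Their main tool is Lemma \ref{key}, a two-constants theorem for multivalued functions, which gives both the upper and the lower bound.

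In Section 2 we compare $\hat\alpha_n$ with other estimators on examples. Section 3 contains conclusions and Section 4 the proofs.

\section{Theoretical comparison of the estimators}

By conformal invariance, $\omega_1$ is the probability that $\zeta$ reaches one of the $m$ rotated copies of the target in the definition of $\omega_m$. Together with recurrence and the gambler's ruin formula this gives
\begin{equation}\label{om}
\frac{\omega_1}{m}\le\omega_m\le\omega_1,\qquad \omega_m(\C,\alpha)=1,\qquad \omega_1(\Pi_b,\alpha)=\frac{b-\alpha}{b-\alpha/2}.
\end{equation}
Below $b>\alpha$, and ``exponent $\kappa_0$'' means that (\ref{rate}) holds for all $\kappa<\kappa_0$. We use the formula
$$\phi(z)=1+z\int_0^\infty e^{zy}\bar F(e^y)\,dy.$$

\medskip\noindent{\it The SORV condition.} If $\bar F(x)=Cx^{-\alpha}+O(x^{-b})$ with $C>0$, then $F\in\mathcal F_1(\Pi_b)$. The SORV condition with $\rho<0$ implies this for every $b<\alpha(1-\rho)$. We obtain the exponent $-\rho/(1-2\rho)$, which is that of the optimally tuned Hill estimator and of the estimators of \cite{PV}.

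Suppose in addition that the remainder equals $\int_{[\alpha(1-\rho),\infty)}x^{-s}\nu(ds)$ for a finite signed measure $\nu$. Then one can take $D=\C\setminus[\alpha(1-\rho),\infty)$. In the right half-plane slit along $[1,\infty)$, the harmonic measure of the imaginary axis is $(2/\pi)\re\arccos s$. So the exponent becomes
$$\frac1\pi\arccos\frac1{1-2\rho}.$$
For $\rho=-1$ this is $0.39$ instead of $0.33$. For $\rho=-0.1$ it is $0.19$ instead of $0.08$.

\medskip\noindent{\it Logarithmic factors.} For large $x$ let
\begin{equation}\label{logtail}
\bar F(x)=x^{-\alpha}(\ln x)^{\beta-1}\Phi(1/\ln x),
\end{equation}
where $\beta$ is real and $\Phi$ is an unknown function, holomorphic at $0$, with $\Phi(0)>0$. For $\beta\ne1$ the bias of the Hill estimator is at least of order $1/\ln n$.

Continue $\int_{y_0}^\infty e^{-sy}y^{\beta-1}\Phi(1/y)\,dy$ around $s=0$ by turning the ray of integration. One turn multiplies it by $e^{-2\pi i\beta}$ and adds an entire function, namely the integral over $|y|=y_0$. Its growth at $s=0$ is at most polynomial. Hence $F\in\mathcal F_2(\C)$, and the exponent is $1/2$. If an arbitrary remainder $O(x^{-b})$ is added to (\ref{logtail}), then $F\in\mathcal F_2(\Pi_b)$, and by (\ref{om}) the exponent is at least $(b-\alpha)/(4b-2\alpha)$.

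The last bound also holds for $X=X'X''$, where $X'$ is log-gamma, $\E X'^{\,z}=(1-z/\alpha)^{-\beta}$, and $X''\ge1$ is independent of $X'$ with a finite moment of order $b$. It remains valid after mixing with any law having a finite moment of order $b$. More generally, the class in Theorem \ref{thm1} is closed under finite mixtures and under products of independent variables.

\medskip\noindent{\it Log-periodic tails.} Let $\bar F(x)=x^{-\alpha}\vartheta(\ln x)+O(x^{-b})$, where $\vartheta$ is positive, bounded and periodic, with unknown shape and period $\tau$. Then
$$\int_0^\infty e^{(z-\alpha)y}\vartheta(y)\,dy=\frac{1}{1-e^{(z-\alpha)\tau}}\int_0^\tau e^{(z-\alpha)y}\vartheta(y)\,dy,$$
so $F\in\mathcal F_1(\Pi_b)$. The exponent is the same as for constant $\vartheta$. In contrast, consistency of the Hill estimator along an intermediate sequence with $k(n+1)/k(n)\to1$ forces (\ref{rv}), see \cite[Theorem 3.2.4]{HF}.

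\medskip\noindent{\it Stochastic recurrence equations.} Let $X\stackrel d=AX+B$, with $(A,B)$ independent of $X$, $A>0$, $B\ge1$ and $\P(A=1)<1$. Suppose that $\E A^\alpha=1$ and $\E A^{\alpha+1}+\E B^{\alpha+1}<\infty$. As in \cite{Goldie},
$$(1-\E A^z)\phi(z)=\E\{(AX+B)^z-(AX)^z\},\qquad 0<\re z<\alpha.$$
The right side is holomorphic for $0<\re z<\alpha+1$ and positive at $\alpha$. Thus $F\in\mathcal F_1(\Pi_{\alpha+1})$, and the exponent is at least $1/(\alpha+2)$. No non-lattice or smoothness condition on $\ln A$ is needed.

\medskip\noindent{\it A simple special case.} For a simple pole and i.i.d. data, one moment ratio of growing order already has a polynomial rate. (Log-moments of growing order above a threshold were studied in \cite{KOV}.) Indeed, $\alpha$ is then the only singularity of $\phi$ in some disc $|z|\le R$ with $R>\alpha$. Therefore $\E\ln^uX=c\,u!\,\alpha^{-u}(1+O((\alpha/R)^u))$ with $c>0$. Since $(2u)!\le4^u(u!)^2$, Chebyshev's inequality gives, for $u=\lfloor\ln n/(2\ln(2R/\alpha))\rfloor$,
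$$\frac{uM_n(0,u-1)}{M_n(0,u)}-\alpha=O_P\big((\alpha/R)^u+2^un^{-1/2}\big)=O_P\big(n^{-\ln(R/\alpha)/(2\ln(2R/\alpha))}\big).$$

\section{Conclusions}

A polynomial rate for the tail index requires neither a negative second order parameter nor regular variation. It suffices that the Mellin transform has a power-logarithmic singularity. On $\mathcal F_m(D)$ the best exponent is $\omega_m(D,\alpha)/2$, and not knowing $D$, $m$ or the powers does not lower it.

The estimator $\hat\alpha_n$ is a theoretical construction. Its rates are for fixed $F$ and up to a factor $n^\varepsilon$, and we make no claim about moderate sample sizes. A practical choice of the frame, limit distributions, and irregular singular points remain open.

\section{Proofs}

We use standard properties of planar Brownian motion \cite{MP} and the following facts.
\begin{itemize}
\item[(L)] The function $\phi$ has no holomorphic extension to a neighbourhood of $\alpha$ (Landau's theorem, \cite[Ch.~II, Theorem 5b]{Widder}).
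\item[(S)] A locally uniformly bounded sequence of subharmonic functions $v_N$ has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $v$. Along it, $\limsup\max_Kv_N\le\max_Kv$ for every compact $K$ \cite[Theorem 4.1.9]{Hor}.
\end{itemize}
Also, an inequality between two subharmonic functions which holds almost everywhere holds everywhere.

Call $(V,E)$ a \emph{symmetric pair} if both sets are symmetric about the real axis, $V$ is a domain containing $\alpha$, $E\subset V\cap\Pi_\alpha$, and one of the following holds:
\begin{itemize}
\item $V$ is the interior of a finite union of rectangles and $E$ is a rectangle;
\item $V$ is the interior of the union of a closed left half-plane and finitely many rectangles, and $E$ is a closed left half-plane.
\end{itemize}
We use three variables, related by $z=\alpha-e^t$ and $\zeta=e^{t/m}$. The \emph{fibre} of $t$ is $t+2\pi i\mathbb Z$, and $\sigma f(t)=f(t+2\pi i)$. Put
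\begin{gather*}
\mathcal V=\{t:z\in V\},\qquad \mathcal E_k=\{t:z\in E,\ |\im t-2\pi k|<\pi/2\},\\
\tilde V=\{\zeta:\alpha-\zeta^m\in V\},\qquad \tilde E=\{e^{t/m}:t\in\mathcal E_0\}.
\end{gather*}
Let $W(\zeta)$ be the probability that a Brownian motion started at $\zeta$ hits $\tilde E$ before leaving $\tilde V$, and put $\omega_m(V,E)=W(0)>0$. By the exterior cone condition, $W$ is continuous in $\tilde V$ and tends to $0$ at finite boundary points. It equals $1$ on $\tilde E$ and is harmonic elsewhere.

\begin{lemma}\label{refl}
If $\zeta_1,\zeta_2\in\tilde V$, $\zeta_1^m=\zeta_2^m$ and $|\arg\zeta_1|\le|\arg\zeta_2|\le\pi$, then $W(\zeta_1)\ge W(\zeta_2)$.
\end{lemma}

\noindent{\it Proof.} We may assume $\zeta_1=e^{-2\pi ik/m}\zeta_2$ with $1\le k<m$. Then $\bar\zeta_1$ is the mirror image of $\zeta_2$ in the line through $0$ at angle $\pi k/m$. This reflection preserves $\tilde V$. The set $\tilde E$ lies strictly on the same side of the line as the point $1$. Since $|\bar\zeta_1-1|\le|\zeta_2-1|$, the point $\zeta_2$ lies on the line or on the other side.

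Run Brownian motions from $\bar\zeta_1$ and $\zeta_2$ as mirror images until they meet, and together afterwards. They leave $\tilde V$ at the same time, and the second cannot hit $\tilde E$ before they meet. Hence $W(\zeta_2)\le W(\bar\zeta_1)=W(\zeta_1)$. \halmos

\begin{lemma}\label{key}
Let $(V,E)$ be a symmetric pair and let $P$ be a polynomial of degree $m$ with $P(0)\ne0$. Let $N$ run through a real sequence tending to infinity. Let $f_N$ be holomorphic and locally uniformly bounded on $\mathcal U$, with $P(\sigma)f_N=0$ over $V\setminus E$. Suppose one of the following.
\begin{itemize}
\item[(a)] $\mathcal U=\mathcal V$, and $e^Nf_N$ is locally uniformly bounded in a neighbourhood of $\mathcal E_0$. In this case put $\chi=W$.
\item[(b)] $\mathcal U$ is $\mathcal V$ without the sets $\mathcal E_k$, $k\notin\{1,\dots,m-1\}$, and $e^Nf_N$ is locally uniformly bounded over the part of $V$ lying in some neighbourhood of $\partial V$. In this case put $\chi=1-W$.
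\end{itemize}
Let $\chi_0$ be the value of $\chi$ at $\zeta=0$, and let $\varepsilon>0$. There is $\varrho_0=\varrho_0(V,E,m,\varepsilon)>0$ such that, for $0<\varrho<\varrho_0$ and every bounded segment of the line $\re t=\ln\varrho$,
$$|f_N|\le e^{-N(\chi_0-\varepsilon)}$$
on this segment for all large $N$.
\end{lemma}

\noindent{\it Proof.} Put $v_N=\max(-1,N^{-1}\ln|f_N|)$. By (S) it suffices to show that every subharmonic limit $v$ of a subsequence satisfies $v\le-\chi_0+\varepsilon/2$ for $\re t<\ln\varrho_0$. We have $v\le0$. Also $v=-1$ near $\mathcal E_0$ in case (a), and near $\partial\mathcal V$ in case (b).

By the recurrence $P(\sigma)f_N=0$, the value $f_N(t)$ is a linear combination of the values at any $m$ consecutive points $t_1,\dots,t_m$ of its fibre. The coefficients do not depend on $N$. Therefore
\begin{equation}\label{fibre}
v(t)\le\max\{v(t_1),\dots,v(t_m)\}.
\end{equation}
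This holds over $V\setminus E$, and in case (a) on all of $\mathcal V$.

Let $\mathcal S$ be the strip $|\im t|\le\pi m$ in case (a), and the strip $0\le\im t\le2\pi m$ in case (b). It contains $m$ consecutive points of each fibre. Let $\mathcal S^+$ be the open strip which is wider by $\pi/2$ on each side, and put
$$\Omega=(\mathcal V\cap\mathcal S^+)\setminus(\mathcal E_0\cup\mathcal E_m)\subset\mathcal U.$$
Take $b\notin\bar V$ and $\ell(z)=\ln|z-\alpha|-2\ln|z-b|-C$, with $C$ such that $\ell\le0$ on $V$. For $\delta>0$ the function
$$\Psi(t)=v(t)+\chi(e^{t/m})+\delta\ell(z)$$
is subharmonic in $\Omega$. It tends to $-\infty$ as $\re t\to\pm\infty$. Its upper limit is at most $0$ at boundary points of $\Omega$ belonging to $\partial\mathcal V\cup\mathcal E_0\cup\mathcal E_m$.

Let $t\in\Omega\setminus\mathcal S$. Among the $m$ points with the same $m$-th power, $e^{t/m}$ is the farthest from the positive axis in case (a) and the nearest in case (b). By Lemma \ref{refl}, in both cases it minimizes $\chi$ among them. By (\ref{fibre}) there is then a point $t'\in\mathcal S$ in the fibre of $t$ with $\Psi(t)\le\Psi(t')$. Either $t'\in\Omega$, or we are in case (a), $t'\in\mathcal E_0$ and $\Psi(t')\le0$.

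Suppose that $\sup_\Omega\Psi>0$. By what was just shown, the supremum is attained at a point of $\Omega\cap\mathcal S$. Then $\Psi$ is a positive constant on the component of $\Omega$ containing this point. Moving horizontally to the left from it, we contradict the boundary behaviour of $\Psi$. So $\Psi\le0$, and letting $\delta\to0$ gives $v\le-\chi$ in $\Omega$. The continuity of $\chi$ at $\zeta=0$ and (\ref{fibre}) finish the proof. \halmos

\begin{lemma}\label{stoch}
Under the assumptions of Theorem \ref{thm1}:
\begin{itemize}
\item[(i)] if $0<\theta<1/2$ and $E\subset\Pi_{(1-\theta)\alpha}$ is compact, then $\max_E|M_n(z,u)-\phi^{(u)}(z)|=o_P(n^{-\theta})$ for each $u$;
\item[(ii)] $\tilde\alpha_n\to\alpha$ in probability.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} Let $Y_i=y(X_i)$ with $|y|\le n$. Bound the covariances at lags up to $C\ln n$ by $\E|Y_1|^2$, and the others by $16n^2$ times the mixing coefficient. For large $C$ this gives
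\begin{equation}\label{var}
\operatorname{Var}(Y_1+\dots+Y_n)\le C'(n\ln n\,\E|Y_1|^2+1).
\end{equation}

(i) Choose $p<\alpha$ and $0<r<(1-\theta)p$ with $E\subset\Pi_r$. As $\E X^p<\infty$, we have $\P(X_{n,n}>n^{1/p})\to0$. For $\re z\le r$ put $Y_i=X_i^z1\{X_i\le n^{1/p}\}$. Then
$$|\E Y_1-\phi(z)|\le Cn^{r/p-1},\qquad \E|Y_1|^2\le C\max(1,n^{2r/p-1}).$$
By (\ref{var}) the mean of the $Y_i$ differs from $\phi(z)$ by $o(n^{-\theta})$ in $L^2$, uniformly in $z$. Cauchy's formula on a contour around $E$ gives (i).

(ii) Expanding the $h_{jk}$ in Laurent series, we get $\phi(\alpha-s)=\sum_\lambda s^\lambda P_\lambda(\ln s)$. The $P_\lambda$ are polynomials, and $\lambda$ runs through a discrete set of reals bounded below. By (L), some term is not a polynomial in $s$, so it survives differentiation. Hence, for some $u$,
$$\phi^{(u)}(\alpha-s)\sim c\,s^{-\mu}|\ln s|^k,\qquad s\downarrow0,$$
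with $c,\mu>0$. Put $Z=\ln X$. The left side is the Laplace--Stieltjes transform of $y\mapsto\E(Z^ue^{\alpha Z};Z\le y)$. By Karamata's Tauberian theorem \cite[Theorem 1.7.1]{BGT}, this function is regularly varying with index $\mu$. So $\E(Z^ue^{\alpha Z};y<Z\le(1+\varepsilon)y)\to\infty$ for each $\varepsilon>0$. With Markov's inequality this gives $\ln\bar F(x)/\ln x\to-\alpha$.

The number of observations above $n^{(1-\varepsilon)/\alpha}$ therefore has mean $n^{\varepsilon+o(1)}$ for $0<\varepsilon<1$. By (\ref{var}) it is positive with probability tending to one. The upper bound on $X_{n,n}$ from (i) holds for every $p<\alpha$, and (ii) follows. \halmos

Call a frame \emph{true} if $\alpha\in I$ and some equation of the frame with root $\alpha$ satisfies $\sum_uQ_u\phi^{(u)}=0$ on $E$.

\begin{lemma}\label{frames}
Under the assumptions of Theorem \ref{thm1}, fix a true frame with $\alpha$ in the interior of $I$. With probability tending to one, there is an equation of this frame with root $a$ such that
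\begin{equation}\label{near}
|\hat\alpha_n-\alpha|\le|a-\alpha|,\qquad \Big|\sum_{u=-1}^dQ_u\phi^{(u)}\Big|\le2n^{-\theta}\ \text{ on }E.
\end{equation}
\end{lemma}

\noindent{\it Proof.} Consider first any fixed frame. If it is true, then $\P(\alpha\in\mathcal A_n)\to1$ by Lemma \ref{stoch}(i). If $\alpha\notin I$, then $\P(\tilde\alpha_n\in I)\to0$.

In the remaining case $\P(\mathcal A_n\ne\emptyset)\to0$. Otherwise Lemma \ref{stoch}(i) and Montel's theorem would give an equation which $\phi$ satisfies exactly on $E$. Its root is not $\alpha$, since the frame is not true, so $Q_d(\alpha)\neq0$. The identity $\sum Q_u\phi^{(u)}=0$ extends along a segment from $E$ to $\alpha$, and it continues $\phi$ holomorphically to a neighbourhood of $\alpha$. This contradicts (L).

Let the given frame have number $j$. With probability tending to one, each of the first $j$ frames is either skipped or has $\alpha\in\mathcal A_n$, and the $j$-th is used. Then $\hat\alpha_n\in\mathcal J_j\subset[\min\mathcal A_n,\max\mathcal A_n]$. Take as $a$ the end of this interval which is farther from $\alpha$, and apply (\ref{fit}) and Lemma \ref{stoch}(i). \halmos

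\noindent{\it Proof of Theorems \ref{thm1} and \ref{thm2}.} Let $D_0$ be the disc in the definition of a power-logarithmic singularity, or the domain $D$, respectively. Take a bounded symmetric pair $(V,E)$ with rational vertices, such that $\bar V\subset D_0$ and $V$ contains the convex hull of $E\cup\{\alpha\}$. Take a rational $\theta\in(0,1/2)$ with $E\subset\Pi_{(1-\theta)\alpha}$, and a symmetric rectangle $E'$ in the interior of $E$. We prove that
\begin{equation}\label{claim}
\text{(\ref{rate}) holds for every }\kappa<\theta\,\omega_m(V,E').
\end{equation}
This gives Theorem \ref{thm1} at once. For Theorem \ref{thm2}, let $E'$ and $E$ exhaust $\Pi_{\alpha/2}$, let $V$ exhaust $D$, and let $\theta\uparrow1/2$. A Brownian path is compact up to any finite time, so $\omega_m(V,E')\to\omega_m(D,\alpha)$.

{\it Step 1: an exact equation.} The right side of (\ref{pl}) is a meromorphic function of $t$ over $D_0\setminus\{\alpha\}$, which we still denote by $\phi$. Derivatives are taken in $z$. Put $P(x)=\prod_j(x-e^{-2\pi i\beta_j})^{m_j}$. Then $P(\sigma)$ annihilates every $\phi^{(u)}$, $u\ge-1$; for $u=-1$ this uses that $\beta_1$ is an integer.

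The functions $\sigma^k\phi-\phi$, $k\in\mathbb Z$, span a $\sigma$-invariant space of some finite dimension $d\ge0$. Choose a basis $y_l=\sigma^{k_l}\phi-\phi$, $1\le l\le d$. With $\operatorname{Wr}$ denoting the Wronskian, put
$$\mathcal Ly=\frac{\operatorname{Wr}(y_1,\dots,y_d,y)}{\operatorname{Wr}(y_1,\dots,y_d)}=y^{(d)}+\sum_{u=0}^{d-1}p_uy^{(u)},$$
and $\mathcal Ly=y$ if $d=0$. The operator $\sigma$ multiplies all $d\times d$ minors of the matrix $(y_l^{(u)})$ by the same non-zero constant. After division by one power of $\alpha-z$ these minors are single-valued, with at most polynomial growth at $\alpha$. Hence they, and the $p_u$, are meromorphic in $D_0$. Since $\mathcal L(\sigma\phi-\phi)=0$, the function $p_{-1}=-\mathcal L\phi$ is also single-valued and meromorphic in $D_0$. Thus
\begin{equation}\label{ode}
\phi^{(d)}+\sum_{u=-1}^{d-1}p_u\phi^{(u)}=0.
\end{equation}

Let $q$ be the highest order of a pole of the $p_u$ at $\alpha$. By (L), $q\ge1$. Multiply (\ref{ode}) by $(z-\alpha)^q$ and by a polynomial which equals $2$ at $\alpha$ and removes the other poles of the $p_u$ in $\bar V$. We see that $V,E,I,d,q,M,\theta$ form a true frame if $I$ is a small rational interval around $\alpha$ and $M$ is large.

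{\it Step 2: a fitted equation is close to the exact one.} Take any equation of this frame satisfying the second inequality in (\ref{near}). Put $R_u=Q_u-Q_dp_u$. By (\ref{ode}),
$$\Lambda:=\sum_{u=-1}^dQ_u\phi^{(u)}=\sum_{u=-1}^{d-1}R_u\phi^{(u)}.$$
Let $\Theta\not\equiv0$ be a fixed polynomial in $z$ which removes the poles of $\phi,\dots,\phi^{(d)}$ over $\bar V\setminus\{\alpha\}$. Lemma \ref{key}(a) applies to $f_N=\Theta\Lambda$, with $N=\theta\ln n$ and the pair $(V,E')$.

Fix $\kappa$ as in (\ref{claim}) and a small $\varrho$. We may assume that in $0<|z-\alpha|\le\varrho$ there are no zeros of $\Theta$ or $\operatorname{Wr}(y_1,\dots,y_d)$, and no poles of the $p_u$. The lemma holds for every sequence of equations. So, uniformly over the equations, $\Lambda=O(n^{-\kappa})$ on each bounded segment of $\re t=\ln\varrho$. Now
$$\sigma^{k_l}\Lambda-\Lambda=\sum_{u=0}^{d-1}R_uy_l^{(u)},\qquad 1\le l\le d,$$
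is a linear system whose determinant is the Wronskian. Solving it, and then recovering $R_{-1}$ from $\Lambda$, we get $R_u=O(n^{-\kappa})$ on $|z-\alpha|=\varrho$ for all $u$.

{\it Step 3: the root.} Choose $u$ such that $p_u=(z-\alpha)^{-q}p^*$ with $p^*$ holomorphic and non-zero at $\alpha$. Then, as $z\to\alpha$,
$$(z-a)^q=-\frac{(z-\alpha)^qR_u}{Qp^*}+O((z-\alpha)^q).$$
By Cauchy's inequalities, the first $q$ Taylor coefficients of $(z-\alpha)^qR_u$ at $\alpha$ are $O(n^{-\kappa})$. Those of $1/(Qp^*)$ are bounded, because $|Q|\le M$ and $|Q(\alpha)|\ge1$. Comparing the coefficients of $(z-\alpha)^{q-1}$ gives $q(\alpha-a)=O(n^{-\kappa})$. Lemma \ref{frames} now yields (\ref{claim}). \halmos

In the next two lemmas $D$, $\alpha_0$ and $\beta_1,\dots,\beta_m$ are as in Theorem \ref{thm3}.

\begin{lemma}\label{cont}
$\omega_m(D,a)\to\omega_m(D,\alpha_0)$ as $a\uparrow\alpha_0$.
\end{lemma}

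\noindent{\it Proof.} Start a Brownian motion in the $z$-plane at a real point $z_0<a\le\alpha_0$ close to $\alpha_0$. Continue $(a-z)^{1/m}$ along the path from its principal value. Say that the path succeeds for $a$ if, before leaving $D$, it visits $\Pi_{a/2}$ with the principal value of the root.

By conformal invariance, the probability of success is a harmonic function of the starting point $\zeta=(a-z_0)^{1/m}$. It takes values in $[0,1]$, is defined in a disc around $0$ of radius independent of $a$, and equals $\omega_m(D,a)$ at $0$. So it differs from $\omega_m(D,a)$ by at most $C(\alpha_0-z_0)^{1/m}$.

Fix $z_0$. Almost surely the path avoids $\alpha_0$, and by recurrence its success or failure for $\alpha_0$ is decided in finite time. Up to that time the roots for $a$ converge uniformly to the root for $\alpha_0$. Success persists for $a$ close to $\alpha_0$, because the half-plane is open. Failure persists because $\Pi_{a/2}\subset\Pi_{\alpha_0/2}$. So the probabilities of success converge. It remains to let $z_0\uparrow\alpha_0$. \halmos

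\begin{lemma}\label{approx}
Let $0<a<c<\alpha_0$ and $\omega'>\omega_m(D,a)$, and put $w_j=(a-z)^{-\beta_j}$. Let $K$ be the union of $\bar\Pi_c$ and a symmetric compact subset of $D$. There is $c'\in(a/2,a)$ with the following property. For each $l\le m$, each $k\ge1$ and all large $N$, there are rational functions $B_1,\dots,B_m$ with real coefficients such that
$$\sup_K|B_j|\le e^{N\omega'},\qquad \sup_{\bar\Pi_{c'}}\Big|(a-z)^{-k}w_l-\sum_jB_jw_j\Big|\le e^{-N(1-\omega')}.$$
\end{lemma}

\noindent{\it Proof.} If $\omega'>1$, take $B_j=0$. Let $\omega'\le1$. Complex coefficients suffice, since we can average $B_j(z)$ and $\overline{B_j(\bar z)}$.

With $a$ in place of $\alpha$, choose a symmetric pair such that $K\subset V\subset D$, $\operatorname{dist}(K,\partial V)>0$ and $E=\bar\Pi_{c''}$, where $a/2<c''<a$. The strong Markov property and the gambler's ruin formula give
$$\omega_m(V,E)\,\frac{a-c''}{a/2}\le\omega_m(D,a).$$
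So, for $c''$ close to $a/2$, there is $\omega''$ with $\omega_m(V,E)<\omega''<\omega'$. Fix $c'\in(a/2,c'')$.

Suppose that the assertion fails along a sequence $N\to\infty$. The sums $\sum B_jw_j$ with $\sup_K|B_j|\le e^{N\omega'}$ form a convex balanced subset of $C_0(\bar\Pi_{c'})$. By the Hahn--Banach theorem there is a complex measure $\nu$ on $\bar\Pi_{c'}$, of total variation one, such that for all these sums
\begin{equation}\label{hb}
\lambda:=\Big|\int(a-s)^{-k}w_l(s)\,\nu(ds)\Big|\ge e^{-N(1-\omega')}+\Big|\int\sum_jB_jw_j\,d\nu\Big|.
\end{equation}
The numbers $\lambda$ are bounded. Define $N'\to\infty$ by $e^{-N'}=\lambda e^{-N\omega'}$, and put
$$H_j(z)=\int\frac{w_j(s)}{s-z}\,\nu(ds),\qquad\re z>c'.$$
These functions are uniformly bounded outside $E$, and $\lambda=|H_l^{(k-1)}(a)|/(k-1)!$. For $z\notin K$, take in (\ref{hb}) one function $B_j(s)=e^{N\omega'}\operatorname{dist}(z,K)/(s-z)$ and the others zero. This gives $|H_j(z)|\le e^{-N'}/\operatorname{dist}(z,K)$.

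The numbers $\mu_j=e^{2\pi i\beta_j}$ are distinct. By Vandermonde's determinant there are $e_1,\dots,e_m$, all non-zero, with $\sum_je_j\mu_j^r=0$ for $1\le r\le m-1$. Put
$$f(t)=\sum_je_jH_j(z)e^{\beta_jt},\qquad z=a-e^t.$$
Then $\prod_j(\sigma-\mu_j)f=0$. For $|\im t-2\pi r|<\pi/2$, $1\le r\le m-1$, we have
$$f(t)=\sum_j\frac{e_j\mu_j^r}{w_j(z)}\int\frac{w_j(s)-w_j(z)}{s-z}\,\nu(ds),$$
with principal branches of the $w_j$. This extends $f$ holomorphically across $\mathcal E_r$, with locally uniform bounds.

Lemma \ref{key}(b) therefore applies, with $N'$ in place of $N$. The values of $f$ at $m$ consecutive points of a fibre determine the $H_j$, again by Vandermonde's determinant. So the $H_j$ obey the bound of that lemma, up to a constant, on a small circle around $a$. By Cauchy's inequality, for large $N$,
$$\lambda\le e^{-N'(1-\omega'')}=(\lambda e^{-N\omega'})^{1-\omega''}.$$
Hence $\lambda\le e^{-N\omega'(1-\omega'')/\omega''}<e^{-N(1-\omega')}$, which contradicts (\ref{hb}). \halmos

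Both lower bounds use the following observation. Let $n_i$ be increasing integers, and let $a_i$ be a monotone sequence with a finite limit $a_\infty$ and steps $\Delta_i=|a_{i+1}-a_i|$. Suppose that distributions $F_i$, $i\ge1$, satisfy
\begin{equation}\label{hump}
\P_{F_i}(|\alpha^*_{n_i}-a_i|\le\Delta_i/2)\ge3/4,\qquad d_{TV}(F_i^{\otimes n_i},F_{i+1}^{\otimes n_i})\le2^{-i-2}.
\end{equation}
Then the $F_i$ converge in total variation to some $F$, and $d_{TV}(F_i^{\otimes n_i},F^{\otimes n_i})\le1/4$. Since $|a_i-a_\infty|\ge\Delta_i$,
\begin{equation}\label{bad}
\P_F(|\alpha^*_{n_i}-a_\infty|\ge\Delta_i/2)\ge1/2\qquad\text{for all }i.
\end{equation}

\noindent{\it Proof of Theorem \ref{thm3}.} Suppose that $\alpha_n^*-\alpha=O_P(n^{-\kappa})$ for every $F$ of the stated form with $\alpha\in(\alpha_0-\eta,\alpha_0)$. Choose $\omega_m(D,\alpha_0)<\omega'<2\kappa'<2\kappa$. By Lemma \ref{cont} we may decrease $\eta$ so that $\omega_m(D,a)<\omega'$ on this interval. Fix $\alpha_0-\eta<a_1<c<\alpha_0$.

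{\it Step 1: a family of distributions.} If $h(z)=\int_0^\infty e^{zy}\psi(y)\,dy$ with $\psi$ real and continuous, put $\|h\|=\sup_ye^{cy}|\psi(y)|$. This norm is finite for real rational functions which vanish at infinity and have no poles in $\bar\Pi_c$. For $b>c$ and real rational $B$, Fourier inversion on the line $\re z=c$ gives
\begin{equation}\label{inv}
\|(b-z)^{-2}B\|\le C_b\sup_{\bar\Pi_c}|B|.
\end{equation}
For $0<a\le a_1$, the function $w_{j,a}=(a-z)^{-\beta_j}$ is the transform of $y^{\beta_j-1}e^{-ay}/\Gamma(\beta_j)$. As $0<\beta_j\le1$, the convolution of the latter with $e^{-cy}$ is at most $C_0e^{-ay}$, with $C_0$ independent of $a$. Therefore, if
\begin{equation}\label{ball}
\|h_1-1\|+\|h_2\|+\dots+\|h_m\|\le1/(2C_0),
\end{equation}
then $\sum_jh_jw_{j,a}$ is the transform of a function $p$ with $\frac12e^{-ay}\le p(y)\le\frac32e^{-ay}$. After normalization, $p$ is the density of $\ln X$ for a distribution $F_{a,h}$ with tail index $a$.

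{\it Step 2: moving the singularity.} Fix $a\in(\alpha_0-\eta,a_1]$ and real rational $h_j$ without poles in $\bar\Pi_c$, satisfying (\ref{ball}) strictly. Fix $K$ as in Lemma \ref{approx}, a real $b\notin K$, and an integer $k_0\ge1/(2\kappa')$. Put
$$\Delta=n^{-\kappa'},\qquad a'=a-\Delta,\qquad N=\tfrac12\ln n.$$
On the line $\re z=a/2$,
$$w_{l,a}=w_{l,a'}\Big(1+\sum_{k=1}^{k_0}\binom{-\beta_l}{k}\frac{\Delta^k}{(a'-z)^k}\Big)+O\big(\Delta^{k_0+1}|z|^{-2}\big).$$
Subtracting a principal part at $a'$, write
$$h_l\sum_{k=1}^{k_0}\binom{-\beta_l}{k}\frac{\Delta^k}{(a'-z)^k}=S_l+\frac1{(b-z)^2}\sum_{k=1}^{k_0}\frac{c_{lk}}{(a'-z)^k}.$$
Here the $c_{lk}$ are real and $O(\Delta)$. The function $S_l$ is real rational and vanishes at infinity. Its denominator divides $(b-z)^2$ times that of $h_l$. Thus $S_l$ lies in a fixed finite-dimensional space. It is $O(\Delta)$ on the imaginary axis, hence in every norm on that space.

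Apply Lemma \ref{approx} to the set $K+[0,\delta]$, with $\delta>0$ small. Denote by $B_{lkj}$ the functions obtained for $l$ and $k$, and put
$$h^*_j(z)=h_j(z)+S_j(z)+(b-z)^{-2}\sum_{l,k}c_{lk}B_{lkj}(z+\Delta).$$
Since $\Delta e^{N\omega'}=n^{\omega'/2-\kappa'}\to0$, the last term tends to zero uniformly on $K$. By (\ref{inv}), $\|h_j^*-h_j\|\to0$. In $K$ the function $h_j^*$ has no new poles and no poles of higher order than $h_j$. On the line $\re z=a/2$,
$$\Big|\sum_jh_jw_{j,a}-\sum_jh^*_jw_{j,a'}\Big|\le C|z|^{-2}\big(\Delta^{k_0+1}+\Delta e^{-N(1-\omega')}\big)=|z|^{-2}o(n^{-1/2}).$$
Let $p$ and $p^*$ be the corresponding functions from Step 1. By Plancherel's theorem,
$$\int(\sqrt p-\sqrt{p^*})^2dy\le2\int(p-p^*)^2e^{ay}dy=o(1/n).$$
Normalization increases the Hellinger distance by at most a constant factor. Hence $d_{TV}(F_{a,h}^{\otimes n},F_{a',h^*}^{\otimes n})\to0$.

{\it Step 3: iteration.} Let $K_i^0$ be increasing symmetric compact subsets of $D$ whose interiors exhaust $D$. Start from $a_1$ and $h^{(1)}=(1,0,\dots,0)$. Given $F_i=F_{a_i,h^{(i)}}$, let $\Theta_i$ be a common denominator of the $h_j^{(i)}$. Obtain $a_{i+1}$ and $h^{(i+1)}$ from Step 2, with $K=\bar\Pi_c\cup K_i^0$ and $n=n_i$.

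We take $n_i>n_{i-1}$ so large that $a_{i+1}>(a_1+\alpha_0-\eta)/2$, that (\ref{ball}) remains strict, and that
$$\|h_j^{(i+1)}-h_j^{(i)}\|\le2^{-i},\qquad \max_{K_s^0}\big|\Theta_s\cdot(h_j^{(i+1)}-h_j^{(i)})\big|\le2^{-i}\quad(s\le i).$$
We also require (\ref{hump}). Its first part holds for large $n_i$ by our supposition applied to $F_i$, since $\kappa'<\kappa$. Its second part holds by Step 2.

The functions $\Theta_sh_j^{(i)}$, $i\ge s$, are holomorphic near $K_s^0$ and converge uniformly on it. So the limits $h_j$ are meromorphic in $D$. They are also limits in norm, and they satisfy (\ref{ball}). By dominated convergence the limit of the $F_i$ is $F_{a_\infty,h}$, which is of the stated form. For it, (\ref{bad}) with $\Delta_i=n_i^{-\kappa'}$ contradicts our supposition. \halmos

\noindent{\it Proof of Theorem \ref{thm4}.} Suppose that $\alpha_n^*-\alpha=O_P(\delta_n)$ on the whole class. We construct densities $p_i$ of $\ln X$, each a polynomial times $e^{-a_iy}$. The transform $\phi_i$ is then rational, with its only pole at $a_i$. Start from $p_1(y)=e^{-y}$.

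Given $p_i$, choose $n_i>n_{i-1}$ such that $\Delta_i:=\delta_{n_i}^{1/2}\le2^{-i}$ and the first part of (\ref{hump}) holds. Put $a_{i+1}=a_i+\Delta_i$ and
$$p_{i+1}(y)=c_i\,p_i(y)e^{-\Delta_iy}\sum_{k=0}^{k_i}\frac{(\Delta_iy)^k}{k!},$$
where $c_i\ge1$ is the normalizing constant. Then
$$\phi_{i+1}(z)=c_i\sum_{k=0}^{k_i}\frac{\Delta_i^k}{k!}\phi_i^{(k)}(z-\Delta_i).$$
As $k_i\to\infty$, we have $p_{i+1}\to p_i$ in $L^1$. By Taylor's theorem, $\phi_{i+1}\to\phi_i$ uniformly on $|z-a_{i+1}|\ge2\Delta_i$. Choose $k_i$ so that both errors are at most $2^{-i-2}/n_i$. Then (\ref{hump}) holds.

The $\phi_i$ converge locally uniformly in $\C\setminus\{a_\infty\}$, and on $\Pi_0$ their limit is the transform of $F=\lim F_i$. Since $p_i(y)\ge e^{-a_\infty y}$ for all $i$, the tail index of $F$ is at most $a_\infty$. By Landau's theorem it equals $a_\infty$. Thus $F$ belongs to the class, and (\ref{bad}) with $\Delta_i=\delta_{n_i}^{1/2}$ is a contradiction. \halmos

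\end{document}
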